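# A Short Proof of the Existence of Persistently Optimal Policies under Generalized Discounting

Claude

*Autonomous unpublished manuscript*

Jaśkiewicz, Matkowski and Nowak studied Borel decision processes with a one-period utility bounded from above and a continuous, increasing discount function that vanishes at zero and is a generalized contraction. They showed that a nonrandomized Borel persistently optimal policy exists if the action sets are compact and the usual setwise conditions (S) or weak conditions (W) hold. We give a short proof that uses no approximating decision problems. Under (W), the policy is read off from the upper semicontinuous envelope of the value function. Conditions (S) reduce to (W) after a change of topology on the state space. We also reprove their theorem on persistently $\varepsilon$-optimal policies, which needs neither (S) nor (W).

*Key words:* stochastic dynamic programming; persistently optimal policies; variable discounting; semicontinuous envelope; change of topology

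*MSC2000 subject classification:* Primary: 90C40; secondary: 90C39, 54H05

## 1. Introduction.

Since Samuelson [15], a stream of utilities $u_0,u_1,\dots$ has usually been evaluated by the sum $\sum_t\beta^tu_t$ with $\beta\in(0,1)$. In the recursive scheme of Koopmans [12], multiplication by $\beta$ may be replaced by a nonlinear function $\delta$, which leads to
$$u_0+\delta(u_1+\delta(u_2+\cdots)).\tag{1}$$
Jaśkiewicz et al. [9] maximized the expectation of (1) in a Markov decision process whose one-period utility is bounded from above and may equal $-\infty$. Past utilities then affect the best current action. One therefore seeks a *persistently optimal* policy, which is optimal after every finite history. The main theorem of [9] provides such a policy, nonrandomized and Borel, under either of the compactness and continuity conditions (S) and (W) recalled in §4.1.

The proof in [9] passes through two approximations. The utility is first truncated from below, and the truncated model is approximated by finite horizon problems with the help of the fixed point theorem of Matkowski [14]. The truncation is then removed. This requires interchanging a limit with a maximum, and a separate convergence theorem for (1). Earlier, Kertz and Nachman [11] had treated a more general utility under conditions of type (W), by analyzing correspondences of probability measures on the trajectory space; see also Schäl [17]. Later, Bäuerle et al. [1] used truncation for a different criterion, in which discounting and expectation alternate.

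Our proof rests on two observations. First, under (W), the upper semicontinuous envelope $v$ of the value function is automatically Borel, and after each history some action does not decrease $v$ in expectation. A policy choosing such actions is persistently optimal. We need no prior knowledge that the value function is measurable or solves the Bellman equation. Second, a model satisfying (S) satisfies (W) for a finer topology with the same Borel sets. Thus there is only one case to consider. The needed facts about (1) are proved in a few lines in §6.

The ingredients have a history. Using envelopes to avoid measurability questions is the idea behind the weak dynamic programming principle of Bouchard and Touzi [4]. The verification step is the argument for conserving policies from gambling theory and negative dynamic programming; see Dubins and Savage [6] and Strauch [18]. Refining a topology without changing its Borel sets is a classical device (Kechris [10, §§13, 28]), and enlarging a countable family until it is stable under a kernel is familiar from the Ray–Knight construction (Getoor [8]). We do not know an earlier statement of the reduction of (S) to (W). Following Schäl [16], the two are customarily treated as alternatives, also in recent work [7, 13].

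For completeness, we also prove the result of [9] on persistently $\varepsilon$-optimal policies (Theorem 1). Its measure-theoretic part follows Strauch [18] and is not new. The proof of the main theorem (Theorem 2) does not use it.

## 2. Preliminaries.

Put $\underline R=R\cup\{-\infty\}$. By a *Borel space* we mean a nonempty Borel subset of a Polish space. A topology on a Borel space is *compatible* if it is separable, metrizable and generates the given Borel sets. We write "u.s.c." for "upper semicontinuous."

Let $Y$ and $A$ be Borel spaces, and let $E_y$ be the $y$-section of a set $E\subset Y\times A$. Empty sections count as compact. The map $y\mapsto E_y$ is u.s.c. if $\{y:E_y\cap C\ne\varnothing\}$ is closed for every closed $C\subset A$. Equivalently, $\{y:E_y\subset G\}$ is open for every open $G\subset A$.

Theorem 2 relies on two textbook facts.

**(F1)** *Novikov's theorem* [10, Theorems 18.18 and 28.8]. If $E$ is Borel and has compact sections, then its projection on $Y$ is Borel, and on this projection there is a Borel map $f$ with $f(y)\in E_y$.

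**(F2)** *Weak convergence* [3, Theorems 2.1 and 2.8]. Probability measures $\mu_k$ on a separable metrizable space converge weakly to $\mu$ if and only if $\liminf_k\mu_k(G)\ge\mu(G)$ for all open $G$. In that case $\limsup_k\int w\,d\mu_k\le\int w\,d\mu$ for every u.s.c. $w$ bounded from above. The product of two weakly convergent sequences converges weakly to the product of the limits.

A third fact is used only for Theorem 1. A function $w$ is *upper semianalytic* if all the sets $\{w>r\}$ are analytic. Such functions are universally measurable.

**(F3)** [2, Propositions 7.47, 7.48 and 7.50]. Consider upper semianalytic functions bounded from above. This class is preserved by integration with respect to a Borel transition probability. If $w$ is such a function on a Borel set $E$ with nonempty sections, then so is $w^*(y):=\sup_{c\in E_y}w(y,c)$. For each $\eta>0$ there is a universally measurable $f$ with $f(y)\in E_y$ and $w(y,f(y))\ge w^*(y)-\eta$.

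**Lemma 1.** *Let $y\mapsto E_y$ be compact valued and u.s.c. for a compatible topology on $Y$. If $y_k\to y$ and $c_k\in E_{y_k}$, then a subsequence of $\{c_k\}$ converges to a point of $E_y$. In particular, $E$ is closed.*

*Proof.* The closure $C_j$ of $\{c_k:k\ge j\}$ meets $E_{y_k}$ for all $k\ge j$, so it meets $E_y$. By compactness, $E_y$ contains a point of $\bigcap_jC_j$. □

## 3. The dynamic programming model.

The model of [9] has the following data.

(i) Borel spaces $X$ of *states* and $A$ of *actions*.

(ii) A Borel set $D\subset X\times A$ with nonempty sections $A(x)$, the *available actions*.

(iii) A Borel *transition probability* $q$ from $D$ to $X$.

(iv) A Borel *one-period utility* $u:D\to\underline R$, with $u\le l$ for some constant $l>0$.

(v) A *discount function* $\delta:\underline R\to\underline R$.

The assumptions on $\delta$ are also those of [9]. "Increasing" is meant in the weak sense.

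**(A1)** For real $z,z'$ we have $|\delta(z)-\delta(z')|\le\gamma(|z-z'|)$, where $\gamma:[0,\infty)\to[0,\infty)$ is continuous and increasing, and $\gamma(z)<z$ for $z>0$.

**(A2)** The function $\delta$ is increasing and continuous on $\underline R$, with $\delta(0)=0$ and $\delta(-\infty)=-\infty$.

Let $H=D\times D\times\cdots$ be the space of trajectories $(x_0,c_0,x_1,c_1,\dots)$. The initial segment $h_m=(x_0,c_0,\dots,x_m)$ of a trajectory belongs to $H_m:=D^m\times X$. We collect all finite histories in the topological disjoint union $\mathcal H$ of the spaces $H_m$, $m\ge0$. If $h\in\mathcal H$ ends in $x$, we write $A(h):=A(x)$. Put $\mathcal D:=\{(h,c):h\in\mathcal H,\ c\in A(h)\}$.

With $u_t=u(x_t,c_t)$, the utility of a trajectory is
$$U:=\lim_{n\to\infty}\big[u_0+\delta(u_1+\cdots+\delta(u_n)\cdots)\big].\tag{2}$$
Proposition 1 in §6 shows that this limit exists. It also provides a Borel function $g:\mathcal H\to\underline R$, bounded from above, such that
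$$g(h_n)\searrow U\quad\text{along every trajectory.}\tag{3}$$
Moreover, $g$ is u.s.c. whenever $u$ is. We shall use no other property of $U$.

A *policy* is a universally measurable transition probability $\pi$ from $\mathcal H$ to $A$ with $\pi(A(h)\mid h)=1$ for all $h$. A *nonrandomized* policy is identified with a map $f:\mathcal H\to A$. By the Ionescu-Tulcea theorem [2, Proposition 7.45], a policy $\pi$ and a history $h$ determine a probability measure $P_h^\pi$ on $H$, carried by the trajectories that extend $h$. Put
$$J_\pi(h):=\int_HU\,dP^\pi_h,\qquad V(h):=\sup_\pi J_\pi(h).$$

For a universally measurable $w:\mathcal H\to\underline R$ bounded from above, and $h$ ending in $x$, let
$$Qw(h,c):=\int_Xw(h,c,y)\,q(dy\mid x,c),\qquad Q_\pi w(h):=\int_{A(h)}Qw(h,c)\,\pi(dc\mid h).$$
Both functions are universally measurable [2, Proposition 7.46].

**Lemma 2.** *Assume (A1) and (A2).*

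(a) *For every policy $\pi$, we have $Q_\pi^ng\searrow J_\pi$ and $J_\pi=Q_\pi J_\pi$. In particular, $V\le g$.*

(b) *Let $v$ be universally measurable with $V\le v\le g$, and let $\varepsilon\ge0$. If a policy $\pi$ satisfies $v\le Q_\pi v+2^{-m-1}\varepsilon$ on $H_m$ for every $m$, then $v\le J_\pi+\varepsilon$.*

*Proof.* (a) For $h\in H_m$, the construction of $P_h^\pi$ gives $Q_\pi^ng(h)=\int g(h_{m+n})\,dP_h^\pi$. Apply (3) and monotone convergence. Then let $n\to\infty$ in $Q_\pi^{n+1}g=Q_\pi(Q_\pi^ng)$.

(b) Iteration gives $v\le Q_\pi^nv+\varepsilon\le Q_\pi^ng+\varepsilon$. Now use (a). □

## 4. Main results.

**Definition 1.** Let $\varepsilon\ge0$. A policy $\pi$ is *persistently $\varepsilon$-optimal* if $J_\pi\ge V-\varepsilon$ on all of $\mathcal H$. For $\varepsilon=0$ it is called *persistently optimal*.

In view of Lemma 2(b), we look for a function $v$ between $V$ and $g$ that is regular enough for a selection theorem and satisfies
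$$v(h)\le\sup_{c\in A(h)}Qv(h,c),\qquad h\in\mathcal H.\tag{4}$$
The two theorems correspond to two choices of $v$.

**Theorem 1.** *Assume (A1) and (A2). For every $\varepsilon>0$, the model (i)–(v) has a nonrandomized persistently $\varepsilon$-optimal policy.*

*Proof.* For a Borel set $B\subset H_{n+1}$, define on $H$ the function
$$\Delta_{n,B}:=1_B(h_{n+1})-Q1_B(h_n,c_n).$$
For $h\in H_m$, let $M(h)$ consist of the probability measures $\mu$ on $H$ such that
$$\mu\{h_m=h\}=1,\qquad\int\Delta_{n,B}\,d\mu=0\quad\text{for all }n\ge m\text{ and all }B.\tag{5}$$
For each $n$, the second condition equates two measures on $H_{n+1}$, so it suffices to impose it on a countable generating algebra. Hence $\{(h,\mu):\mu\in M(h)\}$ is Borel. Since $P^\pi_h\in M(h)$ for every $\pi$, (F3) and (3) show that
$$v(h):=\sup_{\mu\in M(h)}\int U\,d\mu$$
is upper semianalytic, with $V\le v\le g$.

To prove (4), fix $h\in H_m$ and $\mu\in M(h)$. Let $\mu_{h'}$ be a regular conditional distribution of $\mu$ given $h_{m+1}=h'$. If $n\ge m+1$ and $C\subset H_{m+1}$ is Borel, then $1_C(h_{m+1})\Delta_{n,B}=\Delta_{n,B'}$, where $B'$ is the set of histories in $B$ that extend an element of $C$. By (5), $\Delta_{n,B}$ therefore has conditional mean zero given $h_{m+1}$. Only countably many conditions are involved, so $\mu_{h'}\in M(h')$ for almost all $h'$. Using this, and then (5) with $n=m$, we get
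$$\int U\,d\mu\le\int v(h_{m+1})\,d\mu=\int Qv(h,c_m)\,d\mu\le\sup_{c\in A(h)}Qv(h,c).$$
This proves (4). Applying (F3) to $Qv$ on each $H_m$, we obtain a nonrandomized policy $f$ with $v\le Q_fv+2^{-m-1}\varepsilon$ on $H_m$. Lemma 2(b) gives $V\le v\le J_f+\varepsilon$. □

### 4.1. Models with compact action sets.

Both of the following sets of conditions include the requirement that every $A(x)$ be compact.

**Conditions (S):** for each $x\in X$,

(S1) $q(B\mid x,\cdot)$ is continuous on $A(x)$ for every Borel set $B\subset X$;

(S2) $u(x,\cdot)$ is u.s.c. on $A(x)$.

**Conditions (W):**

(W0) $x\mapsto A(x)$ is u.s.c.;

(W1) $(x,c)\mapsto q(\cdot\mid x,c)$ is weakly continuous on $D$;

(W2) $u$ is u.s.c. on $D$.

Conditions (W) refer to the topology of $X$. In contrast, Conditions (S), the policies and the functions $J_\pi$ and $V$ involve only its Borel sets. We are thus free to choose the topology.

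**Lemma 3.** *If (S) holds, then (W) holds for some finer compatible topology on $X$, the topology of $A$ being unchanged.*

*Proof.* Fix a countable base $\mathcal O$ of $A$ that contains $\varnothing$ and is closed under finite unions. For a Borel set $E\subset X\times A$ with compact sections and $O\in\mathcal O$, put
$$[E,O]:=\{x:E_x\subset O\}.$$
This set is Borel by (F1), since its complement is the projection of $E\setminus(X\times O)$. By (S), we may take for $E$ any of the sets
$$D,\qquad\{(x,c)\in D:u(x,c)\ge r\},\qquad\{(x,c)\in D:q(B\mid x,c)\ge r\},\tag{6}$$
where $r$ is rational and $B\subset X$ is Borel.

Let $\mathcal B_0$ be the algebra generated by a countable base of $X$. Let $\mathcal B_{k+1}$ be the algebra generated by $\mathcal B_k$ and all the sets $[E,O]$, where $O\in\mathcal O$ and $E$ is as in (6) with $B\in\mathcal B_k$. Then $\mathcal B:=\bigcup_k\mathcal B_k$ is a countable algebra of Borel sets. Give $X$ the topology with base $\mathcal B$. It is finer than the original one and has the same Borel sets. It is separable and metrizable, being induced by the injection $x\mapsto(1_B(x))_{B\in\mathcal B}$ into $\{0,1\}^{\mathcal B}$.

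Let $E$ be one of the sets (6), with $B\in\mathcal B$. For open $G\subset A$, compactness of the sections shows that $\{x:E_x\subset G\}$ is the union of the open sets $[E,O]$ with $O\subset G$. Hence $x\mapsto E_x$ is u.s.c., and $E$ is closed by Lemma 1. This gives (W0) and (W2), and shows that $q(B\mid\cdot)$ is u.s.c. on $D$ for every $B\in\mathcal B$.

Passing to complements, we see that these functions are continuous. Every open set $G\subset X$ is an increasing union of members of $\mathcal B$, so $q(G\mid\cdot)$ is lower semicontinuous. By (F2), this is (W1). □

### 4.2. Persistently optimal policies. The envelope of the value function.

We come to the main theorem of [9].

**Theorem 2.** *Assume (A1), (A2), and either (S) or (W). Then the model (i)–(v) has a nonrandomized Borel measurable persistently optimal policy.*

*Proof.* By Lemma 3, we may assume that (W) holds for a compatible topology on $X$. Let $v$ be the smallest u.s.c. majorant of $V$, that is,
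$$v(h):=\inf_G\ \sup_{h'\in G}V(h'),$$
where $G$ runs over the neighborhoods of $h$ in $\mathcal H$. Being u.s.c., $v$ is Borel. Since $g$ is a u.s.c. majorant of $V$, we have $V\le v\le g$.

The number $Qv(h,c)$ is the integral of $v$ with respect to the product of the point mass at $(h,c)$ and $q(\cdot\mid x,c)$. So $Qv$ is u.s.c. on $\mathcal D$, by (W1) and (F2). Lemma 2(a) gives $J_\pi=Q_\pi J_\pi\le Q_\pi v$ for every $\pi$, whence
$$V(h)\le\max_{c\in A(h)}Qv(h,c),\qquad h\in\mathcal H.\tag{7}$$

Fix $h$ and choose $h^k\to h$ with $V(h^k)\to v(h)$. Let $c^k$ attain the maximum in (7) at $h^k$. By (W0) and Lemma 1, we may assume that $c^k\to c\in A(h)$. Then
$$v(h)=\lim_kV(h^k)\le\limsup_kQv(h^k,c^k)\le Qv(h,c).$$
Thus the Borel set
$$\{(h,c)\in\mathcal D:Qv(h,c)\ge v(h)\}$$
has nonempty sections. They are compact, being closed subsets of the sets $A(h)$. By (F1), there is a Borel nonrandomized policy $f$ with $v\le Q_fv$. Lemma 2(b) with $\varepsilon=0$ yields $V\le v\le J_f$. □

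**Remark 1.** The proof gives $V=v=J_f$. Hence $V$ is Borel, and under (W) it is u.s.c. The Bellman equations
$$V(h)=\max_{c\in A(h)}QV(h,c)$$
now follow. One inequality is (7). For the other, the policy that chooses $c$ at $h$ and agrees with $f$ elsewhere earns $QV(h,c)$ at $h$. By Lemma 2, a policy $\pi$ is persistently optimal if and only if $V=Q_\pi V$.

**Remark 2.** One could also shorten the argument of [9] by running value iteration downwards from $g$, as in negative dynamic programming [16, 18]. That route still requires a sequence of finite horizon values, an induction establishing their regularity, and an interchange of limit and maximum. Under (S), it also needs semicontinuity in all past actions jointly, and a Fatou lemma for setwise convergent measures. None of these steps occurs above. Lemma 3 brings in no deeper tool, since (F1) is a special case of the selection theorem of Brown and Purves [5] already used in [9].

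## 5. Examples.

The first example illustrates Lemma 3. The second shows that the continuity of $\delta$ at $-\infty$, which is part of (A2), cannot be dropped.

**Example 1 (Growth with a threshold bonus).** Let $X=A=[0,1]$ and $A(x)=[0,x]$. For fixed probability measures $\mu_0,\mu_1$ on $X$, put
$$u(x,c)=\log c+1_{(1/2,1]}(x),\qquad q(\cdot\mid x,c)=(x-c)\mu_1+(1-x+c)\mu_0.$$
Conditions (S) hold, but (W2) fails at $x=1/2$. Once $[0,1/2]$ is declared open, all of (W) holds.

**Example 2 (A discount function with a jump at $-\infty$).** Let $\delta(z)=z/(2+2|z|)$ for real $z$, and $\delta(-\infty)=-\infty$. Let $X$ consist of $[0,1]$ and two isolated points $s,e$. In state $s$, an action $c\in[0,1]$ has utility $-c$ and leads to the state $c$. Every other state has the single action $0$, which leads to $e$. Its utility is $-1/x$ at $x\in(0,1]$, $-\infty$ at $x=0$, and $0$ at $e$.

Conditions (W) and (A1) hold, and so does (A2) except for continuity at $-\infty$. Starting from $s$, an action $c>0$ earns $-c-1/(2+2c)<-1/2$, while $c=0$ earns $-\infty$. The value is $-1/2$, and no policy attains it.

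## 6. The basic convergence result.

It remains to construct $g$. The idea is to replace the unknown future by a constant that one further period cannot improve.

**Proposition 1.** *Under (A1) and (A2), the limit (2) exists in $\underline R$, and there is a Borel function $g:\mathcal H\to\underline R$, bounded from above, that satisfies (3). If $u$ is u.s.c. for a compatible topology on $X$, then so is $g$.*

*Proof.* Since $\gamma(1)<1$, we can choose an integer $K\ge l/(1-\gamma(1))$. Applying (A1) to $K$ steps of unit length gives $\delta(K)\le K\gamma(1)$. Therefore
$$l+\delta(K)\le K.\tag{8}$$
Given a trajectory, put $\varphi_t(z):=u_t+\delta(z)$ and $\Phi_n:=\varphi_0\circ\cdots\circ\varphi_{n-1}$, with $\Phi_0$ the identity. The bracket in (2) equals $\Phi_{n+1}(0)$. Define
$$g(h_n):=\Phi_n(K).$$
Because $\delta$ is continuous and increasing on $\underline R$, the function $g$ is Borel, and it is u.s.c. if $u$ is. By (8), $\varphi_n(K)\le K$. As $\Phi_n$ is increasing, this gives $g(h_{n+1})\le g(h_n)\le K$.

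Let $\gamma^{(n)}$ be the $n$th iterate of $\gamma$. Then
$$\Phi_n(0)\le g(h_n)\le\Phi_n(0)+\gamma^{(n)}(K).$$
Indeed, if $u_0,\dots,u_{n-1}$ are finite, this follows from monotonicity and $n$ applications of (A1). Otherwise all three expressions equal $-\infty$. Finally, $\gamma^{(n)}(K)$ decreases to a fixed point of $\gamma$, which must be $0$. Hence $\Phi_n(0)$ converges to the limit of the nonincreasing sequence $g(h_n)$. □
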